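# A Sharp Computability Threshold for Social Shaping of Dynamic Multi-Agent Systems under Declining Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far social shaping can be sharpened for dynamic multi-agent systems (MAS) with quadratic utilities and rational data. Agents choose scalar state weights from a range $(0,\delta]$, their input weights are fixed, and the supply declines as $\sigma^{2t}$ with $0<\sigma<1$. A coordinator seeks the largest $\delta$ that keeps the equilibrium price below a threshold on every finite horizon. First, we show that if the state matrices have norm at most $\sigma$, then the worst price over the range and over all horizons can be computed to any accuracy. Then, under any norm bound larger than $\sigma$, we prove that no algorithm approximates either this price or the largest $\delta$ within any constant factor. The examples have one consumer, a scalar input, and a nilpotent state matrix of large dimension. Finally, for a single horizon given in binary, approximating the largest $\delta$ is shown to be EXPTIME-hard.

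## I. INTRODUCTION

Microgrids and emission trading schemes can be modeled as multi-agent systems (MAS) in which every agent controls its own dynamics and buys the resource that its control consumes. Under convexity assumptions, the competitive equilibrium of such a market maximizes social welfare [2]. The equilibrium price may nevertheless be unaffordable. Social shaping prevents this by restricting the preferences that agents may select [2], [3].

Salehi, Chen, Petersen, Ratnam and Shi [1] studied social shaping for linear dynamics and quadratic utilities. They gave explicit but conservative limits on the state weights, together with a bisection algorithm for the best limit on a given horizon. They proposed the infinite horizon as future work. The journal version [4] gives conditions under which infinite-horizon prices eventually vanish. It is natural to ask whether some procedure can deliver a nearly optimal limit that is valid on all horizons. The question is relevant to permit markets, where the cap declines every period and no end date is fixed.

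Obstructions to computation are known in neighboring problems. Saturated linear systems simulate Turing machines [5], and their stability is undecidable [6]. Löfberg [7] recently transferred this undecidability to the closed loop of linear model predictive control. Reachability of linear systems is undecidable for certain nonconvex input sets [8]. In economics, strongly discounted concave growth models can have arbitrary smooth policy functions [9]. Our setting leaves much less freedom. The computation must take place along one optimal trajectory of a time-invariant convex quadratic problem. Moreover, no weight in an entire interval, and no horizon, may produce a false answer.

In this paper, we locate the boundary of computability for the supply $C(t)=\sigma^{2t}$, $0<\sigma<1$. We use scalar state weights and fixed input weights, as in the numerical problem of [1]. Let $\alpha$ bound the norms of the state matrices.

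- For $\alpha\le\sigma$, the worst price on horizon $N$ converges at a computable rate $O(1/N)$. Hence the worst price over all horizons is computable.
- For $\alpha>\sigma$, no algorithm approximates this price, or the best limit valid on all horizons, within any constant factor. For each factor, the matrices can be fixed so that only the initial state varies.
- For $\alpha>\sigma$ and a horizon given in binary, approximating the best limit is EXPTIME-hard. This excludes running time polynomial in the data size and $\log N$, without any complexity assumption.

Our construction uses the nets of [5]. It also uses the slack-variable gate of Fearnley, Goldberg, Hollender and Savani [10], who encode finite circuits in general quadratic programs with geometrically decreasing weights, following Krentel [11]. The new ingredients are a time-invariant single-input realization with norm arbitrarily close to $\sigma$, and a guard that suppresses the output whenever the agent's weight would corrupt the computation.

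Section II formulates the problem, and Section III treats the computable regime. Section IV builds markets that simulate nets, and Section V derives the lower bounds. Section VI gives an example, and Section VII concludes.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, or the matrix norms they induce. The all-ones vector is $\mathbf 1$. We write $z^+=\max(z,0)$ and $\operatorname{sat}(z)=\min(z^+,1)$, applied entrywise to vectors.

## II. PROBLEM FORMULATION

### A. The Dynamic Multi-agent Model

There are $n$ agents with dynamics
$$\mathbf x_i(t+1)=\mathbf A_i\mathbf x_i(t)+\mathbf B_i\mathbf u_i(t),\qquad \mathbf x_i(t)\in\mathbb R^d .$$
At time $t$, agent $i$ consumes $\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)$ units of a resource whose total supply is $C(t)>0$. Its state and input weights are $\mathbf Q_i$ and $\mathbf R_i$.

**Assumption 1.** The data $\mathbf A_i,\mathbf B_i,\mathbf R_i,\mathbf H_i,\mathbf x_i(0)$ are rational, and $\mathbf R_i,\mathbf H_i$ are symmetric positive definite. Agent $i$ selects $\mathbf Q_i=q_i\mathbf I$ with $q_i>0$. The supply is $C(t)=\sigma^{2t}$ for a rational $\sigma\in(0,1]$.

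### B. System-level Equilibria

By [1, Proposition 1], the equilibrium inputs $\mathbf U$ on horizon $N$ minimize
$$\mathcal J_N(\mathbf U)=\sum_{i=1}^n\Big(q_i\sum_{t=0}^N\|\mathbf x_i(t)\|^2+\sum_{t=0}^{N-1}\mathbf u_i^\top(t)\mathbf R_i\mathbf u_i(t)\Big)$$
subject to $\sum_i\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)\le C(t)$ for $0\le t<N$. The price $\lambda_t\ge0$ is the multiplier of the $t$-th constraint. Thus
$$\nabla_{\mathbf u_i(t)}\mathcal J_N=-2\lambda_t\mathbf H_i\mathbf u_i(t),\qquad \lambda_t\sum_i\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)=\lambda_tC(t).\tag{1}$$
The inputs are unique by strict convexity. Since $C(t)>0$, (1) then determines the prices uniquely.

### C. Social Shaping Problem

**Definition 1.** The *worst prices* for the range $(0,\delta]$ are
$$\bar\lambda_N(\delta)=\sup_{q_1,\dots,q_n\in(0,\delta]}\ \max_{0\le t<N}\lambda_t,\qquad \bar\lambda_\infty(\delta)=\sup_{N\ge1}\bar\lambda_N(\delta).$$
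For a threshold $\lambda^\dagger>0$ and $N\le\infty$, the *best limit* is $\delta_N^*=\sup\{\delta:\bar\lambda_N(\delta)\le\lambda^\dagger\}$.

Algorithm 1 of [1] applies bisection to $\bar\lambda_N$. For finite $N$ and rational $\delta$, the number $\bar\lambda_N(\delta)$ is defined by a first-order formula over the reals, through (1). It is therefore computable, and can be compared exactly with any rational [12].

**All-Horizon Social Shaping Problem.** Given the data of Assumption 1, approximate $\bar\lambda_\infty(\delta)$ or $\delta^*_\infty$.

For comparison, consider the explicit limit in [1, Theorem 3]. It assumes $\|\mathbf A_i\|\le\alpha$, $\|\mathbf B_i\|\le\beta$, $\|\mathbf x_i(0)\|\le\gamma$ and $\mathbf H_i\ge\rho\mathbf I$. For our supply it requires, for all $k<N$,
$$\delta\sum_{t=0}^{N-k-1}\alpha^{2t}\Big[\gamma\alpha\Big(\frac\alpha\sigma\Big)^k+\frac{\beta}{\sqrt\rho}\sum_{j=1}^k\Big(\frac\alpha\sigma\Big)^j\Big]\le\frac{\sqrt\rho}{n\beta}\lambda^\dagger .$$
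This yields a positive limit valid on all horizons exactly when $\alpha<\sigma$.

## III. COMPUTABLE SOCIAL SHAPING

In this section, we treat the regime $\alpha\le\sigma$, including its boundary.

**Assumption 2.** There is a rational $\alpha\in(0,1)$ with $\|\mathbf A_i\|\le\alpha\le\sigma$ for all $i$.

Fix a rational $\delta>0$. The letter $c$ denotes constants, possibly different at each occurrence, that are computable from the data, $\alpha$ and $\delta$. They do not depend on $N$, $t$ or the weights $q_i\in(0,\delta]$.

**Lemma 1.** Let Assumptions 1 and 2 hold. At the equilibrium,
$$q_i\|\mathbf x_i(t)\|\le c\alpha^t,\qquad\|\mathbf u_i(t)\|\le c\alpha^t,\qquad\lambda_t\le\frac{c}{t+1}.$$

*Proof.* Fix an agent and drop its index. Given the prices, it solves an LQR problem with input weight $\mathbf R+\lambda_t\mathbf H$. Write its cost-to-go as $V_t=q\,\mathbf x^\top(t)\mathbf P_t\mathbf x(t)$, with $\mathbf P_N=\mathbf I$. Comparison with the zero input gives
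$$\mathbf I\le\mathbf P_t\le\mathbf I+\mathbf A^\top\mathbf A/(1-\alpha^2).$$
Hence $\mathbf G_t:=\mathbf I-(1-\alpha^2)\mathbf P_t$ satisfies $0\le\alpha^2\mathbf I-\mathbf A^\top\mathbf A\le\mathbf G_t\le\mathbf I$.

Put $V_{N+1}=0$ and $\mathbf u(N)=0$. For $0\le t\le N$, the Bellman equation gives
$$D_t:=\alpha^2V_t-V_{t+1}=\mathbf u^\top(t)(\mathbf R+\lambda_t\mathbf H)\mathbf u(t)+q\,\mathbf x^\top(t)\mathbf G_t\mathbf x(t)\ge0.\tag{2}$$
Therefore $\alpha^{-2t}V_t$ is nonincreasing, and
$$\sum_{t=0}^N\alpha^{-2t}D_t\le V_0\le cq.\tag{3}$$
The first two claims follow. Summing (2) over the agents and using (1) and $C(t)\ge\alpha^{2t}$, we obtain
$$\lambda_t\le\sum_i\alpha^{-2t}V_{i,t}\le c.\tag{4}$$

To get the decay, let $\mathbf Y=\alpha^2\mathbf I-\mathbf A^\top\mathbf A+\mathbf B\mathbf B^\top$ and $\mathbf O=\sum_{k=0}^{d-1}(\mathbf A^k)^\top\mathbf Y\mathbf A^k$. The kernel $X$ of $\mathbf O$ is $\mathbf A$-invariant by the Cayley–Hamilton theorem. Every $\mathbf x\in X$ satisfies $\mathbf A^\top\mathbf A\mathbf x=\alpha^2\mathbf x$ and $\mathbf B^\top\mathbf x=0$. Thus $\mathbf AX=X=\mathbf A^\top X$, so $X^\perp$ is $\mathbf A$-invariant and contains the range of $\mathbf B$.

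The component of the state in $X$ therefore only adds a constant to the cost. Removing it from $\mathbf x(0)$ leaves the prices unchanged. After doing so, we have $\|\mathbf x(t)\|^2\le c\,\mathbf x^\top(t)\mathbf O\mathbf x(t)$.

LQR stationarity reads $q\mathbf B^\top\mathbf P_t\mathbf x(t)=-(\mathbf R+\lambda_{t-1}\mathbf H)\mathbf u(t-1)$. By (2) and (4), this vector has squared norm at most $cD_{t-1}$. Also, $\mathbf I=(1-\alpha^2)\mathbf P_t+\mathbf G_t$ and $q\|\mathbf G_t\mathbf x(t)\|^2\le D_t$. Together with $\alpha^2\mathbf I-\mathbf A^\top\mathbf A\le \mathbf G_t$, this gives
$$q^2\mathbf x^\top(t)\mathbf Y\mathbf x(t)\le c(D_{t-1}+D_t),\qquad1\le t\le N.$$
For $k<d$ we have $\|\mathbf x(t+k)-\mathbf A^k\mathbf x(t)\|^2\le c\sum_{s=t}^{t+k-1}D_s$. Consequently,
$$qV_t\le cq^2\mathbf x^\top(t)\mathbf O\mathbf x(t)\le c\sum_{s=t-1}^{t+d-1}D_s,\qquad1\le t\le N-d+1.$$

Multiply by $\alpha^{-2t}$, sum over $t$, apply (3), and cancel $q$. At most $d$ indices are left out, and each has $\alpha^{-2t}V_t\le V_0$. Hence $\sum_{t=0}^N\alpha^{-2t}V_t\le c$. The terms are nonincreasing, so $\alpha^{-2t}V_t\le c/(t+1)$, and (4) completes the proof. ∎

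**Theorem 1.** Let Assumptions 1 and 2 hold. Then $|\bar\lambda_{N'}(\delta)-\bar\lambda_N(\delta)|\le c/N$ for all finite $N'>N$. In particular, an algorithm computes $\bar\lambda_\infty(\delta)$ from the data to any prescribed accuracy.

*Proof.* Fix the weights, and mark the equilibrium on horizon $N'$ by primes. Its first $N$ inputs $\mathbf U'$ minimize $\mathcal J_N+\mathcal K$ over the feasible set for horizon $N$. Here
$$\mathcal K=\sum_iq_i\sum_{t=N+1}^{N'}\|\mathbf x_i(t)\|^2,$$
with the later inputs frozen. By Lemma 1,
$$\|\nabla_{\mathbf u_i(s)}\mathcal K(\mathbf U')\|\le c\sum_{t>N}\alpha^{t-s}\alpha^t\le c\alpha^{2N-s},$$
so $\|\nabla\mathcal K(\mathbf U')\|\le c\alpha^N$.

The Hessian of $\mathcal J_N$ lies between $c^{-1}\mathbf I$ and $c\mathbf I$, because $\mathbf R_i>0$ and $\alpha<1$. Adding the variational inequalities of the two minimizers gives $\|\mathbf U-\mathbf U'\|\le c\alpha^N$. The gradients $\nabla\mathcal J_N(\mathbf U)$ and $\nabla(\mathcal J_N+\mathcal K)(\mathbf U')$ then also differ by at most $c\alpha^N$.

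By (1),
$$2\lambda_tC(t)=-\sum_i\mathbf u_i^\top(t)\nabla_{\mathbf u_i(t)}\mathcal J_N(\mathbf U),$$
and the analogous formula holds for $\lambda'_t$. Both factors have norm at most $c\alpha^t$, by (1) and Lemma 1. Thus $|\lambda_t-\lambda'_t|\le c\alpha^{N-t}$ for $t<N$.

Use this bound for $t\le N/2$, and Lemma 1 for $t>N/2$. This proves the first claim. It follows that the computable number $\max_{k\le N}\bar\lambda_k(\delta)$ is within $c/N$ of $\bar\lambda_\infty(\delta)$. ∎

## IV. MARKETS THAT SIMULATE NETS

In this section, we show that an equilibrium can carry out a computation as soon as $\alpha>\sigma$.

**Definition 2.** A *net* with $K$ neurons is a rational affine map $\mathbf z(\mathbf y)=\mathbf W\mathbf y+\mathbf b$ on $[0,1]^K$. Its *exact orbit* from $\mathbf y_0$ is $\mathbf y_j=\operatorname{sat}(\mathbf z(\mathbf y_{j-1}))$. The $i$-th entry of $\mathbf y_j$ is written $y_j^i$.

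**Proposition 1** (Siegelmann and Sontag [5]). For every Turing machine there are a net, a neuron $\mathsf h$, and a polynomial-time encoding of input words as rational points $\mathbf y_0\in[0,1]^K$ with the following properties. If the machine does not halt, then $y_j^{\mathsf h}=0$ along the whole exact orbit. If it halts, then $y_{j_0}^{\mathsf h}=1$ for some $j_0$ bounded by a polynomial in the input length and the running time.

We may assume that $\mathbf W$ has zero diagonal: take two copies of the net with equal initial states, and let each read the other.

**Proposition 2.** Let $0<\sigma<\alpha<1$ and $0<\eta\le1/2$ be rational. Consider a net whose matrix has zero diagonal and entries bounded in absolute value by an integer $\Gamma\ge1$. Then there exist

- an integer $\tau$ and rationals $q_0\in(0,1]$ and $r>0$,
- a rational single-input pair $(\mathbf A,\mathbf B)$ with $\mathbf A$ nilpotent and $\|\mathbf A\|\le\alpha$,
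- a rational affine map $\mathbf y_0\mapsto\mathbf x(0)$,

such that the one-agent market with $\mathbf R=r$, $\mathbf H=1$ and $C(t)=\sigma^{2t}$ has the following properties for all $\mathbf y_0\in[0,1]^K$, $N\ge1$ and $q>0$. Put $J=\lceil N/\tau\rceil$ and $\mu=r(1/q-1)$.

(i) If $q\le q_0$, then every price is at most $1$.

(ii) If $q\ge q_0$, then $|\mu|\le\eta$ and $\lambda_0\ge q$. Moreover, there are $\mathbf y_1,\dots,\mathbf y_{J-1}\in[0,1]^K$ with
$$\mathbf y_j=\operatorname{sat}\big(\mathbf z(\mathbf y_{j-1})+\mu(\tfrac12\mathbf 1-\mathbf y_j)+\boldsymbol\nu_j\big),\qquad\|\boldsymbol\nu_j\|_\infty\le\eta|\mu|+\eta^{J-j},\tag{5}$$
and, with an empty maximum read as zero,
$$2\max_{0\le j\le J-2}\|\mathbf z(\mathbf y_j)\|_\infty-4\ \le\ \max_{t<N}\frac{\lambda_t}{q}\ \le\ 2\max_{0\le j\le J-1}\|\mathbf z(\mathbf y_j)\|_\infty+8\Gamma+6.\tag{6}$$

*Proof.* Fix a rational $\chi\in(\sigma,\alpha)$. The integer $\tau$ is a large multiple of $6$ and is chosen last. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to\infty$, uniformly in $\mathbf y_0$, $q$, $N$ and $t$. Put $\epsilon=\sigma^{2\tau}$.

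*Step 1: Slots and frames.* Choose an integer $Z\ge2$ with $\|\mathbf z(\mathbf y)\|_\infty\le Z-1$ on the cube, and a positive integer $p$ with $\sigma^p\le1/Z$. For each neuron $i$, introduce a *main slot* $i$ and eight *helper slots* $(i,\pm,a)$, $a=1,\dots,4$. Add $Z+2\Gamma+3$ *clock slots*.

List the slots with the helpers first, and assign them the positions $4p,4^2p,4^3p,\dots$. Write $p_s$ for the position of slot $s$, $\bar p$ for the largest position, and $\ell_s=\sigma^{p_s}$. Two facts will be used:

- A sum of at most three positions, with repetitions allowed, determines its summands.
- $\ell_i/\ell_s\le1/Z$ for every main slot $i$ and every helper $s$.

Take $\tau>12\bar p$. *Frame* $j$ consists of the times $(j-1)\tau\le t<j\tau$, and its slot $s$ is the time $(j-1)\tau+p_s$. These times are *active*. All other times are *idle*.

*Step 2: Cancelling the influence of the future.* An optimal input reacts to later inputs as well as earlier ones. The helpers make this reaction affine, as in [10], so that it can be cancelled.

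For large $\tau$, the linear system
$$\ell_i^2\phi_i+\epsilon\sum_l\ell_l^2\phi_lW_{li}^2=\ell_i^2,\qquad i=1,\dots,K,$$
has a rational solution with $\phi_i\in[\frac12,1]$ and $\phi_i=1-O(\epsilon)$. Put
$$\omega_i=\ell_i^2\phi_i,\qquad\mathbf S=\mathbf W^\top\operatorname{diag}(\omega)\mathbf W,\qquad\mathbf c=\mathbf W^\top\operatorname{diag}(\omega)\mathbf b.$$
Then
$$\epsilon S_{ii}/\ell_i^2=1-\phi_i.\tag{7}$$

By Lagrange's four-square theorem, $\omega_i=\sum_{a=1}^4g_{ia}^2$ with rational $g_{ia}\in[0,\ell_i]$. Extend $\mathbf z$ to the remaining slots by
$$z_s=\frac{g_{ia}}{\ell_s}(z_i-1)\ \text{ for }s=(i,+,a),\qquad z_s=-\frac{g_{ia}}{\ell_s}z_i\ \text{ for }s=(i,-,a),$$
and by $z_s=2$ for clocks. Helpers satisfy $|z_s|\le1$ on the cube. Define the biases $f_i=\phi_ib_i-\epsilon c_i/\ell_i^2$ for main slots, and $f_s=z_s(0)$ for the other slots. Then $|f_s|\le Z$ for large $\tau$.

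Next, define the weight $F_{ss'}$ with which slot $s$ reads slot $s'$ of the preceding frame.

- For a main slot $l$, put $F_{il}=\phi_iW_{il}$ for main $i$, and $F_{sl}=\pm g_{ia}W_{il}/\ell_s$ for $s=(i,\pm,a)$.
- For every slot $s$, divide $f_s+2\Gamma+2$ equally among the weights $F_{ss'}$ with $s'$ a clock other than $s$.
- Set all other weights to zero.

Then $F_{ss}=0$ and $|F_{ss'}|\le\Gamma$. Since $\operatorname{sat}(z)+(z-1)^+-(-z)^+=z$, every main slot $l$ and every $\mathbf y$ in the cube satisfy
$$\sum_s\ell_s^2F_{sl}\operatorname{sat}(z_s(\mathbf y))=\sum_i\omega_iW_{il}z_i(\mathbf y)=(\mathbf S\mathbf y+\mathbf c)_l.\tag{8}$$

*Step 3: A time-invariant kernel.* Define $w_1,\dots,w_{2\tau}$ as follows, with all unlisted entries zero.

- *Long lags:* $w_{\tau+p_s-p_{s'}}=F_{ss'}$ for $s\ne s'$.
- *Short lags:* $w_{p_i-p_l}=-\epsilon S_{il}/\ell_i^2$ for main slots with $p_i>p_l$.
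- *Middle lags:* for $\tau/3<k\le\tau/2$, all $w_k$ take the common rational value for which
$$\sum_{k=1}^{2\tau}w_k(1+\sigma^{2k})=4\Gamma+5.\tag{9}$$

By Step 1, these lags are distinct. A long or short lag joins two active times only if they are the two slots that define it, in consecutive frames or in the same frame respectively. A middle lag never joins two active times.

The number of long and short lags does not depend on $\tau$. The middle weights are $O(1/\tau)$ and the short weights are $O(\epsilon)$. Hence
$$\sum_k|w_k|=O(1),\qquad\sum_k|w_k|\sigma^{2k}=o(1),\qquad\max_k\tau|w_k|(\sigma/\chi)^k=o(1).\tag{10}$$
Choose a rational $q_0\in(0,1]$, independent of $\tau$, with $2q_0\sum_k|w_k|\le1$.

*Step 4: The agent.* Choose a rational $\kappa>0$ with $1-\eta q_0<\kappa^2/(1-\chi^2)<1$. The state has $4\tau$ coordinates, with dynamics
$$x_1(t+1)=\kappa u(t),\qquad x_{k+1}(t+1)=\chi x_k(t)\quad(1\le k<2\tau),$$
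$$x_{2\tau+k}(t+1)=\frac{u(t)}\tau-\frac{\tau\sigma^kw_k}{\kappa\chi^{k-1}}x_k(t)\quad(1\le k\le2\tau).$$
The matrix $\mathbf A$ is strictly lower triangular and has orthogonal columns. By (10), $\|\mathbf A\|\le\chi+o(1)\le\alpha$.

Write $u(t)=\sigma^t(2\xi(t)-1)$, so that the supply constraint is $\xi(t)\in[0,1]$. Let $\xi_j^s$ be the value of $\xi$ at slot $s$ of frame $j$, and let $\mathbf y_j$ collect the values at the main slots.

We prescribe a fictitious past. In frame $0$, the main slots hold $\mathbf y_0$ and the clocks hold $1$. At all other negative times, $\xi=0$. For $1\le k\le2\tau$, set $x_k(0)=\kappa\chi^{k-1}u(-k)$ and $x_{2\tau+k}(0)=0$. This map is rational and affine in $\mathbf y_0$. For $t\ge1$,
$$x_k(t)=\kappa\chi^{k-1}u(t-k),\qquad x_{2\tau+k}(t)=\frac{u(t-1)}{\tau}-\tau\sigma^kw_ku(t-1-k).$$
Therefore, up to a constant,
$$\sum_{t=0}^N\|\mathbf x(t)\|^2=\sum_{t=0}^{N-1}\Big(\pi(t)u(t)^2-2\sum_k\sigma^kw_ku(t)u(t-k)\Big),$$
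where
$$\pi(t)=\frac2\tau+\kappa^2\sum_{k=1}^{\min(2\tau,N-t)}\chi^{2k-2}+\tau^2\sum_{k=1}^{\min(2\tau,N-t-1)}\sigma^{2k}w_k^2 .$$

Let $\bar\pi$ be the value of this expression when both sums are complete. By (10), $\bar\pi\to\kappa^2/(1-\chi^2)$, and $0\le\bar\pi-\pi(t)\le2\chi^{2(N-t)}$ for large $\tau$. Set $r=1-\bar\pi\in(0,\eta q_0)$ and $\mu_t=\pi(t)+r/q-1$. Then
$$-1<\mu_t\le\mu,\qquad|\mu_t-\mu|\le2\chi^{2(N-t)}.\tag{11}$$

Put $u(t)=0$, that is $\xi(t)=\frac12$, for $t\ge N$. Condition (1) becomes
$$(1+\mu_t+\lambda_t/q)\,u(t)=\sum_k\sigma^kw_k\big(u(t-k)+u(t+k)\big).$$
If $\lambda_t>0$, then $|u(t)|=\sigma^t$, and so $\lambda_t\le2q\sum_k|w_k|$. This proves (i).

By (9), the right-hand side above equals $\sigma^t(2\zeta(t)-1)$, where
$$\zeta(t)=\sum_kw_k\big(\xi(t-k)+\sigma^{2k}\xi(t+k)\big)-(2\Gamma+2).$$
Complementary slackness now gives, for $0\le t<N$,
$$\xi(t)=\operatorname{sat}\big(\zeta(t)+\mu_t(\tfrac12-\xi(t))\big),\qquad\frac{\lambda_t}{q}=\big(|2\zeta(t)-1|-1-\mu_t\big)^+.\tag{12}$$
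From here on, let $q\ge q_0$. Then $|\mu|\le r/q_0\le\eta$ and $|\mu_t|\le1$.

*Step 5: Idle times, clocks and prices.* We show by induction on $t\in\{0,\dots,N-1\}$ that $\xi(t)=0$ at idle times and $\xi(t)=1$ at clocks. By (10), all terms of $\zeta(t)$ that involve later times sum to $o(1)$. So do the short lags. By the induction hypothesis, only $O(1)$ middle lags meet a nonzero earlier value, so they also contribute $o(1)$.

Suppose $t$ is idle. The long lag of $(s,s')$ meets an earlier active time, at slot $s''$, only if
$$t\equiv p_s+p_{s''}-p_{s'}\pmod\tau .$$
Here $s'\ne s$ by definition, and $s'\ne s''$ because $t$ is idle. Two such representations of $t$ give an equality between sums of three positions. They must therefore have the same $s'$ and the same unordered pair $\{s,s''\}$. Hence at most two long lags contribute, and
$$-4\Gamma-2-o(1)\le\zeta(t)\le-2+o(1).\tag{13}$$
By (12), $\xi(t)=0$.

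Suppose instead that $t$ is slot $s$ of frame $j\ge1$. The clocks of frame $j-1$ equal $1$, so
$$\zeta(t)=\sum_{l=1}^KF_{sl}y_{j-1}^l+f_s+o(1)=z_s(\mathbf y_{j-1})+o(1).\tag{14}$$
For a clock this is $2+o(1)$, and (12) gives $\xi(t)=1$. The induction is complete.

By (12), we have $2|\zeta(t)|-3\le\lambda_t/q\le2|\zeta(t)|+1$. Frames $1,\dots,J-1$ lie entirely within the horizon, so (13) and (14) give (6). Time $0$ is idle, so (12) and (13) give $\lambda_0\ge q$.

*Step 6: The orbit.* For $1\le j<J$, let
$$e_j=\max_s|\xi_j^s-\operatorname{sat}(z_s(\mathbf y_{j-1}))|,$$
and put $e_J=1$. Clocks contribute zero to this maximum.

Let $t$ be an active time in a frame $j$ with $1\le j\le J-2$. Every time that occurs in $\zeta(t)$ with a nonzero weight is less than $N$, so all idle terms vanish. At a helper $s$ this gives $\zeta(t)=z_s(\mathbf y_{j-1})$ exactly. At a main slot $i$ it gives
$$\zeta(t)=\phi_iz_i(\mathbf y_{j-1})+\frac{\epsilon}{\ell_i^2}\Big[-c_i-\sum_{l\ne i}S_{il}y_j^l+\sum_s\ell_s^2F_{si}\xi_{j+1}^s\Big].$$
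The first sum comes from the short lags, in both directions. The second comes from the long lags into frame $j+1$, for which $\sigma^{2k}=\epsilon\ell_s^2/\ell_i^2$.

By (8), the bracket equals $S_{ii}y_j^i+O(e_{j+1})$. Then (7) yields
$$\zeta(t)=y_j^i+\phi_i\big(z_i(\mathbf y_{j-1})-y_j^i\big)+O(\epsilon e_{j+1}).$$
For $y\in[0,1]$, whether $y=\operatorname{sat}(y+v)$ holds depends only on the sign of $v$. In (12) we may therefore divide the displacement from $y_j^i$ by $\phi_i$.

An active time in frame $j<J$ satisfies $N-t\ge(J-j)\tau/2$. Using (11), we obtain for every main or helper slot
$$\xi_j^s=\operatorname{sat}\big(z_s(\mathbf y_{j-1})+\mu(\tfrac12-\xi_j^s)+\nu_j^s\big),$$
$$|\nu_j^s|\le o(1)\,(|\mu|+e_{j+1})+2\chi^{(J-j)\tau}.\tag{15}$$
The same holds for $j=J-1$, by (14) and $e_J=1$.

Take $\tau$ so large that the $o(1)$ in (15) is at most $\eta/2$ and $\chi^\tau\le\eta/4$. If $e_{j+1}\le|\mu|+\eta^{J-j-1}$, then (15) gives $|\nu_j^s|\le\eta|\mu|+\eta^{J-j}$. This in turn gives $e_j\le|\mu|+\eta^{J-j}$. Backward induction from $e_J=1$ proves (5). ∎

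## V. UNCOMPUTABLE SOCIAL SHAPING

At $q=1$, the only error in (5) comes from the end of the horizon. At other weights the error persists, and the simulated machine could halt by mistake. We prevent a false price spike by adding neurons that amplify $\mu$ faster than the machine does.

**Theorem 2.** Fix rationals $0<\sigma<\alpha<1$, integers $M\ge2$ and $n\ge1$, and a Turing machine. There exist a rational threshold $\lambda^\dagger$, fixed rational matrices for $n$ single-input agents with $\mathbf A_i$ nilpotent and $\|\mathbf A_i\|\le\alpha$, and a polynomial-time map from input words to rational initial states, such that the following hold under Assumption 1.

(a) If the machine does not halt, then $\bar\lambda_\infty(M)\le\lambda^\dagger$.

(b) If it halts, then $\bar\lambda_N(1)\ge M\lambda^\dagger$ for all $N\ge N_0$, where $N_0$ is bounded by a polynomial in the input length and the running time.

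(c) In both cases, $0<\delta^*_\infty\le\delta_N^*<\infty$ for all $N$.

*Proof.* All agents have the same matrices, and agents $2,\dots,n$ start at the origin. Their optimal inputs are zero for any weights, so they act only as suppliers. It suffices to construct agent 1.

Take the net of Proposition 1 with zero diagonal, and call its neurons the *machine neurons*. Let the integer $L\ge2$ bound its $\|\mathbf W\|_\infty$. Put $\Gamma=32L^3$ and $\eta=1/(4\Gamma)$. Add the following neurons, where $n_f$ is chosen below.

| Neurons | Entry of $\mathbf z(\mathbf y)$ | Initial value |
|---|---|---|
| guard $\mathsf g_1$ | $\frac14+\Gamma(y^{\mathsf g_2}-\frac14)$ | $\frac14$ |
| guard $\mathsf g_2$ | $\frac14+\Gamma(y^{\mathsf g_1}-\frac14)$ | $\frac14$ |
| detectors $\mathsf d_\pm$ | $\pm4(y^{\mathsf g_1}-\frac14)$ | $0$ |
| $n_f$ flags | $2y^{\mathsf h}-1-2y^{\mathsf d_+}-2y^{\mathsf d_-}$ | $0$ |
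| output | sum of the flags | $0$ |

The enlarged matrix has zero diagonal, and its entries are bounded in absolute value by $\Gamma$. On the cube, every entry of $\mathbf z$ except the output is bounded in absolute value by an integer $Z_0$ that does not depend on $n_f$. Set
$$c_0=2Z_0+8\Gamma+6,\qquad\lambda^\dagger=c_0M,\qquad n_f=c_0M^2+4,$$
and apply Proposition 2. Part (i) and the bound $\lambda_0\ge q$ in part (ii) give (c).

Let $q\ge q_0$. The total perturbation of step $j$ in (5) is at most $|\mu|+\eta^{J-j}\le2\eta$. Let $\Delta_j$ be the maximum-norm distance of the machine neurons from their exact orbit. They read no other neurons, so $\Delta_j\le L\Delta_{j-1}+|\mu|+\eta^{J-j}$. Since $\Delta_0=0$ and $L\eta\le\frac12$,
$$\Delta_j\le L^j|\mu|+2\eta,\qquad j\le J-1.\tag{16}$$

*Proof of (a).* We show that all flags are zero in frames $0,\dots,J-1$. This is clear for frames $0$ and $1$, since $y_0^{\mathsf h}=0$. Consider frame $j+2\le J-1$ with $j\ge0$.

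First suppose $|y_j^{\mathsf g_1}-\frac14|\ge\frac14$. Then one detector is at least $1-2\eta$ in frame $j+1$. The argument of $\operatorname{sat}$ for each flag in frame $j+2$ is at most $-1+6\eta<0$, so the flags are zero.

Now suppose $|y_j^{\mathsf g_1}-\frac14|<\frac14$. We claim that
$$L^{j+1}|\mu|\le\tfrac18.\tag{17}$$
For $j\le1$ this follows from $|\mu|\le\eta$, so let $j\ge2$. For $0\le k\le j$, define $v_k=y_k^{\mathsf g_1}-\frac14$ if $j-k$ is even, and $v_k=y_k^{\mathsf g_2}-\frac14$ otherwise.

If $k\ge1$ and $|v_k|<\frac14$, then the corresponding guard is unsaturated. Writing $\nu_k$ for its entry of $\boldsymbol\nu_k$, (5) gives
$$(1+\mu)v_k=\Gamma v_{k-1}+\mu/4+\nu_k .$$
This forces $|v_{k-1}|\le1/\Gamma<\frac14$. The equation therefore holds for all $1\le k\le j$.

Put $G=\Gamma/(1+\mu)$, so that $G\ge16L^3$ and $G\eta\le\frac12$. Since $v_0=0$,
$$(1+\mu)v_j=\sum_{k=1}^jG^{j-k}(\mu/4+\nu_k).$$
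The bound on $\nu_k$ in (5) now gives
$$\big(\tfrac14-\eta\big)|\mu|\sum_{k=1}^jG^{j-k}\le\frac{1+\eta}4+\sum_{k=1}^jG^{j-k}\eta^{J-k}\le\frac{1+\eta}4+2\eta .$$
Hence $|\mu|\le2(16L^3)^{1-j}$, which implies (17).

The machine does not halt, so (16) and (17) give $y_{j+1}^{\mathsf h}\le\frac18+2\eta\le\frac14$. The argument of $\operatorname{sat}$ for each flag in frame $j+2$ is at most $-\frac12+2\eta<0$. Again the flags are zero.

Thus $\|\mathbf z(\mathbf y_j)\|_\infty\le Z_0$ for all $j\le J-1$, and (6) bounds every price by $c_0q$. For $q\le q_0$, every price is at most $1$. This proves (a).

*Proof of (b).* Take $q=1$, so that $\mu=0$. Let $j_0$ be as in Proposition 1, and let $N\ge N_0:=(j_0+3)\tau$. By (16), $y_{j_0}^{\mathsf h}\ge1-2\eta$.

The argument for (16), with $\Gamma$ in place of $L$, shows that the guards stay within $2\eta$ of $\frac14$. The detectors are therefore at most $9\eta$. Each flag in frame $j_0+1$ is then at least $1-41\eta\ge\frac12$, so the output entry of $\mathbf z(\mathbf y_{j_0+1})$ is at least $n_f/2$. Since $j_0+1\le J-2$, (6) shows that some price is at least $n_f-4=M\lambda^\dagger$. ∎

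**Theorem 3.** Fix rationals $0<\sigma<\alpha<1$ and an integer $M\ge2$. Consider markets that satisfy Assumption 1 and have scalar inputs and nilpotent state matrices of norm at most $\alpha$. Each statement below holds even for suitable fixed matrices and a fixed threshold.

(i) No algorithm, given the initial states, always returns a rational in $(\delta^*_\infty/M,\ \delta^*_\infty]$. Likewise, none always returns a rational in $[\bar\lambda_\infty(1),\ M\bar\lambda_\infty(1))$.

(ii) Among instances with $\bar\lambda_\infty(1)>\lambda^\dagger$, the shortest horizon with $\bar\lambda_N(1)>\lambda^\dagger$ is not bounded by any total computable function of the initial states.

(iii) Given the initial states and $N$ in binary, returning a rational in $(\delta_N^*/M,\ \delta_N^*]$ is EXPTIME-hard. In particular, it cannot be done in polynomial time.

*Proof.* Apply Theorem 2 to a machine whose halting set is undecidable. On halting inputs, $\delta^*_\infty\le1$ and $\bar\lambda_\infty(1)\ge M\lambda^\dagger$. On the other inputs, $\delta^*_\infty\ge M$ and $\bar\lambda_\infty(1)\le\lambda^\dagger$. Comparing the returned number with $1$, or with $M\lambda^\dagger$, would decide halting. This proves (i).

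A bound as in (ii) would also decide halting, because $\bar\lambda_N(1)>\lambda^\dagger$ is decidable for each finite $N$.

For (iii), take a machine that halts in exponential time on the words of an EXPTIME-complete language and loops on all other words. From a word, we can compute in polynomial time a binary integer $N$ that is at least $N_0$ whenever the machine halts. Then $\delta_N^*\le1$ for words in the language, and $\delta_N^*\ge M$ otherwise. Finally, $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem [13]. ∎

Combining Theorems 1 and 3 gives the threshold. For rational $\sigma\in(0,1)$ and $\alpha>0$, the worst price $\bar\lambda_\infty(\delta)$ is computable on the class of markets satisfying Assumption 1 and $\|\mathbf A_i\|\le\alpha$ **if and only if $\alpha\le\sigma$**.

## VI. AN ILLUSTRATIVE EXAMPLE

A nilpotent agent reaches the origin in finitely many steps without consuming anything. The following example shows how its equilibrium can still retain information indefinitely.

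**Example 1.** Consider one consumer with $\sigma=1/8$, $\mathbf H=1$, $\mathbf R=r$ and
$$\mathbf A=\begin{bmatrix}0&0\\-1/2&0\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}1\\1\end{bmatrix},\qquad\mathbf x(0)=\pm\begin{bmatrix}8\\0\end{bmatrix}.$$
With $u(-1)=\pm8$, the state cost is, up to a constant,
$$q\sum_{t=0}^{N-1}\Big[u(t)^2+\big(u(t)-\tfrac12u(t-1)\big)^2\Big].$$
For $q\ge16r/29$, substitution into (1) shows that the equilibrium on every horizon is
$$u(t)=\pm8^{-t},\qquad\lambda_t=\tfrac{29}{16}q-r\ \ (t<N-1),\qquad\lambda_{N-1}=2q-r.$$
Each input creates a disturbance that the next, smaller supply cannot fully correct. The agent therefore always uses the whole supply, and the sign of its input stores one bit. The idle times and clocks in Proposition 2 sustain themselves in the same way.

## VII. CONCLUSIONS AND FUTURE WORKS

In this paper, we have determined when the worst equilibrium price over all horizons is computable for quadratic MAS with scalar state weights, fixed input weights and supply $\sigma^{2t}$, $0<\sigma<1$. It is computable when the state matrices have norm at most $\sigma$. Under any larger norm bound, neither this price nor the best limit on the weights can be approximated within a constant factor. Apart from the boundary case $\alpha=\sigma$, the computable regime is exactly the one in which [1, Theorem 3] provides a limit valid on all horizons.

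Our lower bounds use a declining supply and a state dimension that depends on $\sigma$, $\alpha$ and the approximation factor. Future work could address small state dimensions, full matrix ranges $\mathbf Q_i\le\delta\mathbf I$, and constant supply with marginally stable or unstable agents.

## REFERENCES

[1] Z. Salehi, Y. Chen, I. R. Petersen, E. L. Ratnam, and G. Shi, "Social shaping of dynamic multi-agent systems over a finite horizon," *IEEE Conf. on Decision and Control*, 2022. arXiv:2209.04621.

[2] Y. Chen, R. Islam, E. L. Ratnam, I. R. Petersen, and G. Shi, "Competitive equilibriums and social shaping for multi-agent systems," *Automatica*, 2022.

[3] Z. Salehi et al., "Social shaping for transactive energy systems," arXiv:2109.12967, 2021.

[4] Z. Salehi, Y. Chen, E. L. Ratnam, I. R. Petersen, and G. Shi, "Competitive equilibrium for dynamic multi-agent systems: Social shaping and price trajectories," arXiv:2210.11064, 2022.

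[5] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, pp. 132–150, 1995.

[6] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, pp. 442–462, 2001.

[7] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[8] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," *HSCC*, 2019. arXiv:1802.06575.

[9] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, pp. 26–39, 1986.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *STOC*, 2024. arXiv:2311.13738.

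[11] M. W. Krentel, "On finding and verifying locally optimal solutions," *SIAM J. Comput.*, vol. 19, pp. 742–749, 1990.

[12] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[13] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, pp. 285–306, 1965.
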